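\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pmat}{\mathsf{P}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\inpr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\proofparagraph}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{A Short Proof of the Minimax Regret\\ for Episodic MDPs with Adversarial Preference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

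\begin{document}
\maketitle

\begin{abstract}
In a state-wise preference-based MDP, each action is a comparison of two arms, which produces one bit of feedback and also drives the transition.
Tsuchiya, Ito, and Luo proved that, for Borda losses and known transitions, the minimax regret is $\widetilde\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$ with horizon $H$, $S$ states, $K$ arms, and $T$ episodes.
This paper gives a self-contained proof that takes about one page in each direction.
For the upper bound, we explore in at most one layer per episode, so that the usual semi-bandit calculation applies to the unrestricted set of occupancy measures.
For the lower bound, we give every arm an independent hidden bit, so that a single two-point inequality can be summed over all states and arms.
Both bounds come out stronger.
The upper bound has no logarithmic factor, and the lower bound holds for all $K\geq2$ with preferences generated by fixed utilities.
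\end{abstract}

\section{Introduction}
A learner in a dueling bandit problem sees the outcomes of comparisons but never sees a loss.
When an arm is judged by its Borda score, its chance of beating a random opponent, the optimal regret against an adversary is $\widetilde\Theta(K^{1/3}T^{2/3})$ \citep{saha21}.
\citet{til25} extended this problem to episodic Markov decision processes (MDPs) whose transitions depend on the two arms being compared.
Their main result is that the minimax regret under known transitions is $\widetilde\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$, attained by online linear optimization over occupancy measures.

Much of their proof is spent on interactions between states.
In the upper bound, exploring at one state changes how often later states are visited.
In the lower bound, the learner's behavior at one state depends on the unknown preferences at all the others.
This paper asks whether the algorithm and the hard instance can be chosen so that these interactions need almost no analysis.

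\begin{table}[t]
\centering\small
\caption{Regret bounds under known transitions. The minimum with $HT$ is left implicit.
Both lower bounds assume $H\geq3$ and $S\geq2H$.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Upper bound & Lower bound\\
\midrule
\citet{til25} & $O((H^3SK\log(SK))^{1/3}T^{2/3})$ & $\Omega((H^3SK)^{1/3}T^{2/3})$ for $K\geq5$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $O((H^3SK)^{1/3}T^{2/3})$ & $\Omega((H^3SK)^{1/3}T^{2/3})$ for $K\geq2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions of this paper}
We prove both directions of the minimax characterization \citep[Theorems~1 and~3]{til25} from the textbook facts listed in Section~\ref{sec:prelim}.
Table~\ref{tab:results} compares the resulting statements.

The original upper bound explores at every state, and accounts for this by running follow-the-regularized-leader (FTRL) on a restricted polytope.
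It then needs a residual policy to implement the exploration, a smoothed comparator inside that polytope, and the performance difference lemma to pay for the smoothing.
Our algorithm is also FTRL over occupancy measures, but it explores in at most one layer of an episode.
The probability of reaching a state in that layer is unaffected, and the whole episode costs at most $H$.
The restricted polytope and the three devices that support it are therefore unnecessary.
The estimator becomes a rescaled indicator, and the standard square-root regularizer gives a bound without logarithms (Theorem~\ref{thm:upper}).

The original lower bound divides the arms into good and bad blocks, and at each state it mixes a baseline matrix with $\lfloor K/2\rfloor$ alternatives.
It identifies the optimal policy, fixes the matrices at all other states, compares the alternatives with the baseline, and adds two separately derived bounds on the average regret.
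Our instance needs no blocks and no baseline, since each arm receives its own independent bit.
What the learner gains from these bits is exactly a sum of covariances, one per bit, and each covariance is controlled by the number of comparisons involving that arm.
One application of the Cauchy--Schwarz inequality then handles arms, states, and layers together (Theorem~\ref{thm:lower}).

\subsection{Related work}
The closest work is \citet{til25}, which contains the only earlier proof of the characterization that we know of.
The mechanism behind our lower bound is theirs: informative comparisons in the first half of an episode lead to penalty states, which are costly in the second half.
We also keep their final balancing of a linear cost against a square-root gain, and we borrow the uniform transitions of their pair-independent instance.
Preferences that are linear in utility differences come from \citet{ailon14}.
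Testing one coordinate of a product prior at a time is the method of \citet{assouad83}, and bounding a divergence by a number of observations follows \citet{auer02}.
A similar tradeoff governs bandits with paid observations \citep{seldin14}.

The ingredients of our algorithm are known as well, and our contribution is to combine them for this problem.
Optimization over occupancy measures follows \citet{zimin13}.
Comparing an arm with a uniform opponent to simulate bandit feedback is the Borda reduction \citep[see][]{jamieson15}.
Separate exploration rounds appear in \citet{awerbuch04}, and following a policy up to a random step before deviating appears in \citet{kakade02}.
The square-root regularizer originates with \citet{audibert10}, who also treat label-efficient bandits, and \citet{jin20} use it on occupancy measures.
Our Lemma~\ref{lem:ftrl} and its application are the FTRL form of the semi-bandit analysis of \citet{audibert14}.

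\section{Preliminaries}\label{sec:prelim}
\paragraph{Tabular MDPs.}
Write $[n]=\{1,\dots,n\}$.
The $S$ states are arranged in nonempty layers $0,\dots,H$, and $h(s)$ is the layer of $s$.
The first and last layers consist of the initial state $s_0$ and the terminal state $s_H$.
Taking action $a$ at a nonterminal state $s$ leads to a state of the next layer drawn from $P(\cdot\mid s,a)$.
Throughout, the learner knows $P$, and sums over states exclude $s_H$.

\paragraph{Policies and occupancy measures.}
A policy $\pi$ assigns a distribution over actions to each state.
Let $q^\pi(s,a)$ be the probability that an episode under $\pi$ takes action $a$ at $s$, and let $q^\pi(s)=\sum_aq^\pi(s,a)$.
The vectors $q^\pi$ form a convex polytope, and a point $q$ of this polytope is realized by the policy $\pi(a\mid s)\propto q(s,a)$ \citep{puterman94,zimin13}.

\paragraph{Divergences.}
We use three standard properties of the Kullback--Leibler divergence $\mathrm D$ \citep[see][Chapter~14]{lattimore20}.
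The chain rule says that the divergence between two laws $\PP_0,\PP_1$ of a finite sequence is the sum of the $\PP_0$-expected divergences between the conditional laws of each term given its predecessors.
The divergence between Bernoulli laws with means $\alpha$ and $\beta$ is at most $(\alpha-\beta)^2/(\beta(1-\beta))$.
Finally, if $Y$ takes values in an interval of length $w$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E_1[Y]-\E_0[Y]\leq w\sqrt{\mathrm D(\PP_0,\PP_1)/2}.
\end{equation}

\section{State-wise preference-based MDPs and the Borda score}
This section recalls the model of \citet{til25} and expresses its losses in terms of single arms.

\paragraph{Protocol.}
The actions are the ordered pairs $(i,j)\in[K]^2$, where $K\geq2$.
Before the interaction, an adversary fixes numbers $\Pmat_t(s,(i,j))\in[0,1]$ with $\Pmat_t(s,(i,j))+\Pmat_t(s,(j,i))=1$.
In episode $t\in[T]$, the learner chooses a policy $\pi_t$, possibly at random, and executes it.
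It observes the trajectory and, for each pair $(i,j)$ selected at a state $s$, whether the left arm $i$ wins.
Given the past, this happens with probability $\Pmat_t(s,(i,j))$, independently of the transition.

\paragraph{Borda score.}
The negative of the shifted Borda score of arm $i$ is
\[
c_t(s,i)=\frac1K\sum_{j=1}^K\bigl(1-\Pmat_t(s,(i,j))\bigr)\in[0,1],
\]
the probability that $i$ loses to a uniform opponent.
A pair $(i,j)$ has loss $(c_t(s,i)+c_t(s,j))/2$.
With $V_t^\pi\in[0,H]$ denoting the expected total loss of $\pi$ in episode $t$, the regret is
$\Reg_T=\sum_tV_t^{\pi_t}-\min_\pi\sum_tV_t^\pi$.

\paragraph{Arm marginals.}
Define $x^\pi(s,i)=\frac12\sum_j\bigl(q^\pi(s,(i,j))+q^\pi(s,(j,i))\bigr)$.
This is the probability that $\pi$ visits $s$ and that a fair coin picks arm $i$ from the pair selected there.
Consequently,
\begin{equation}\label{eq:marginals}
V_t^\pi=\inpr{x^\pi,c_t},\qquad
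\sum_ix^\pi(s,i)=q^\pi(s),\qquad
\sum_{s,i}x^\pi(s,i)=H.
\end{equation}
The set $\calX$ of all $x^\pi$ is a linear image of the occupancy polytope, and is thus compact and convex.

\section{Global optimization}
This section describes Algorithm~\ref{alg:main} and states its guarantee.

\subsection{Algorithm design}
We discard the states that no policy can reach, so that the uniform policy gives a point of $\calX$ with all coordinates positive.
Let $\psi(x)=\sum_v\sqrt{x(v)}$, where $v$ ranges over the coordinates of $x$.
The minimization in the algorithm is a convex program over the occupancy polytope, and its solution supplies the policy $\widetilde\pi_t$.
The denominator in~\eqref{eq:estimator} is positive by Lemma~\ref{lem:ftrl}.

\begin{algorithm}[ht]
\small
\KwIn{Learning rate $\eta>0$ and exploration probability $\gamma\in(0,1]$}
\For{$t=1,\dots,T$}{
Compute $x_t\in\argmin_{x\in\calX}\{\eta\sum_{\tau<t}\inpr{x,\widehat c_\tau}-2\psi(x)\}$ and a policy $\widetilde\pi_t$ with $x^{\widetilde\pi_t}=x_t$\;
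With probability $\gamma$, mark one layer chosen uniformly from $\{0,\dots,H-1\}$, and otherwise mark none\;
Execute the policy $\pi_t$ that agrees with $\widetilde\pi_t$ outside the marked layer.
At a state $s$ of the marked layer, $\pi_t$ draws a pair from $\widetilde\pi_t(\cdot\mid s)$, picks its left arm from this pair by a fair coin, and draws its right arm uniformly from $[K]$\;
Let $E_t(s,i)$ be the event that layer $h(s)$ is marked, $s$ is visited, and the left arm at $s$ is $i$ and loses. Set
\begin{equation}\label{eq:estimator}
\widehat c_t(s,i)=\frac{H\,\ind{E_t(s,i)}}{\gamma\,x_t(s,i)}.
\end{equation}
}
\caption{Global optimization with exploration in one layer}
\label{alg:main}
\end{algorithm}

\subsection{Regret upper bound}
The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\gamma=\min\{1,(SK/T)^{1/3}\}$ and $\eta=\sqrt{\gamma/(HT)}$.
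For every known transition kernel, every $T\geq1$, and every sequence of preferences, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T]\leq4\min\{HT,(H^3SK)^{1/3}T^{2/3}\}.
\]
\end{theorem}

Taking $H=1$ gives $O(K^{1/3}T^{2/3})$ for adversarial dueling bandits, which matches the lower bound of \citet{saha21} up to a constant.

\paragraph{Technical and proof overview.}
The policies $\pi_t$ and $\widetilde\pi_t$ coincide before the marked layer.
The learner therefore receives a sample of $c_t(s,i)$ with probability exactly $(\gamma/H)x_t(s,i)$.
This is semi-bandit feedback on at most $SK$ coordinates of total mass $H$, thinned by the factor $\gamma/H$, and FTRL has regret $O(\sqrt{HSKT\cdot H/\gamma})$.
Episodes with a marked layer add at most $\gamma HT$, and our choice of $\gamma$ equalizes the two terms.

\section{Regret lower bound}
This section shows that Theorem~\ref{thm:upper} can be improved only by a constant factor.
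The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $H\geq3$, $K\geq2$, $S\geq2H$, and $T\geq1$.
There is a transition kernel such that every learner, even one that knows this kernel, satisfies
\[
\E[\Reg_T]\geq\frac1{300}\min\{HT,(H^3SK)^{1/3}T^{2/3}\}
\]
for some preferences of the form
\begin{equation}\label{eq:utility}
\Pmat_t(s,(i,j))=\tfrac12+u(s,i)-u(s,j),\qquad u(s,i)\in[0,\tfrac12].
\end{equation}
\end{theorem}

In this range of parameters, which includes that of \citet{til25}, the minimax regret is thus $\Theta(\min\{HT,(H^3SK)^{1/3}T^{2/3}\})$.
By~\eqref{eq:utility}, this rate already arises for stationary and transitive preferences.

\paragraph{Proof overview.}
Selecting a pair $(i,i)$ reveals nothing, whereas selecting two distinct arms sends the learner to penalty states and costs $\Omega(H)$.
The first half of the layers contains $d=\Theta(SK)$ state--arm pairs, each of which independently has utility $\epsilon$ with probability $1/K$ and utility zero otherwise.
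A policy that knows the utilities gains $\Omega(\epsilon HT)$ from them.
A learner that makes $n$ informative comparisons on average gains $O(\epsilon^2HT\sqrt{n/d})$ and pays $\Omega(Hn)$.
When $\epsilon$ is a small multiple of $\min\{1,(d/T)^{1/3}\}$, the regret is $\Omega(\epsilon HT)$ for every $n$.

\section{Conclusion and future work}
We determined the minimax regret of state-wise preference-based MDPs with Borda scores and known transitions up to a universal constant, using exploration in a single layer and a prior with independent bits.
We have not revisited the other results of \citet{til25}, on policy optimization, pair-independent transitions, and unknown transitions.
It would be interesting to know whether exploration in a single layer also improves the dependence on $K$ in their policy optimization bound.

\appendix

\section{Proof of the regret upper bound (Theorem~\ref{thm:upper})}\label{app:upper}
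We begin with the standard FTRL inequality for the square-root regularizer, and include its proof for completeness.

\begin{lemma}\label{lem:ftrl}
Let $\calX\subset\mathbb R_{\geq0}^m$ be a compact convex set containing a point with all coordinates positive, and let $g_1,\dots,g_T\in\mathbb R_{\geq0}^m$.
Let $x_t$ minimize $F_t(x)=\eta\sum_{\tau<t}\inpr{x,g_\tau}-2\psi(x)$ over $\calX$.
Then all coordinates of $x_t$ are positive, and every $x^*\in\calX$ satisfies
\[
\sum_{t=1}^T\inpr{x_t-x^*,g_t}\leq\frac{2\psi(x_1)}\eta+\eta\sum_{t=1}^T\sum_vx_t(v)^{3/2}g_t(v)^2.
\]
\end{lemma}
\begin{proof}
If $x_t$ had a zero coordinate, moving a small fraction $\lambda$ of the way to the positive point would change $F_t$ by $O(\lambda)-\Omega(\sqrt\lambda)<0$, a contradiction.
Hence $F_t$ is differentiable at $x_t$, and $\inpr{\nabla F_t(x_t),x_{t+1}-x_t}\geq0$.
Subtracting this quantity from $F_t(x_{t+1})-F_t(x_t)$ and writing $a_v=\sqrt{x_t(v)}$ and $b_v=\sqrt{x_{t+1}(v)}$ gives
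$F_t(x_{t+1})-F_t(x_t)\geq\sum_v(a_v-b_v)^2/a_v$.
For $a>0$ and $b,z\geq0$, we have $z(a^2-b^2)\leq2za(a-b)\leq(a-b)^2/a+z^2a^3$.
Summing this over $v$ with $z=\eta g_t(v)$ yields
\[
\eta\inpr{x_t,g_t}\leq F_{t+1}(x_{t+1})-F_t(x_t)+\eta^2\sum_vx_t(v)^{3/2}g_t(v)^2,
\]
where we used $F_{t+1}(x_{t+1})=F_t(x_{t+1})+\eta\inpr{x_{t+1},g_t}$.
The claim follows by summing over $t$, since $F_1(x_1)=-2\psi(x_1)$ and $F_{T+1}(x_{T+1})\leq F_{T+1}(x^*)\leq\eta\sum_t\inpr{x^*,g_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T\leq SK$, the bound follows from $\Reg_T\leq HT$.
We may thus assume $\gamma^3=SK/T$.
Let $\E_t$ denote the expectation given the first $t-1$ episodes.
When layer $h(s)$ is marked, the learner follows $\widetilde\pi_t$ up to that layer, so it visits $s$ and selects the left arm $i$ with probability $x_t(s,i)$.
This arm then loses with probability $c_t(s,i)$.
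Hence $E_t(s,i)$ has conditional probability $(\gamma/H)x_t(s,i)c_t(s,i)$, and~\eqref{eq:estimator} gives
\begin{equation}\label{eq:moments}
\E_t[\widehat c_t(s,i)]=c_t(s,i),\qquad
\E_t[\widehat c_t(s,i)^2]\leq\frac{H}{\gamma x_t(s,i)}.
\end{equation}
Let $x^*\in\calX$ be the marginals of a best fixed policy, which are deterministic because the preferences are fixed in advance.
Then
\begin{align*}
\E[\Reg_T]
&\leq\gamma HT+\E\sum_t\inpr{x_t-x^*,c_t}
=\gamma HT+\E\sum_t\inpr{x_t-x^*,\widehat c_t}\\
&\leq\gamma HT+\frac{2\psi(x_1)}\eta+\frac{\eta H}\gamma\sum_t\E[\psi(x_t)]
\leq\gamma HT+\sqrt{HSK}\Bigl(\frac2\eta+\frac{\eta HT}\gamma\Bigr),
\end{align*}
where the first inequality holds because $\pi_t=\widetilde\pi_t$ unless a layer is marked, the equality and the second inequality follow from~\eqref{eq:moments} and Lemma~\ref{lem:ftrl}, and the last inequality from~\eqref{eq:marginals} and the Cauchy--Schwarz inequality.
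For the stated parameters, the right-hand side equals $\gamma HT+3H\sqrt{SKT/\gamma}=4(H^3SK)^{1/3}T^{2/3}$.
\end{proof}

\section{Proof of the regret lower bound (Theorem~\ref{thm:lower})}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
L=\Bigl\lfloor\frac{H-1}2\Bigr\rfloor,\qquad
M=\Bigl\lfloor\frac{S-2}{H-1}\Bigr\rfloor-1,\qquad
d=LMK,\qquad
\epsilon=\frac14\min\Bigl\{1,\Bigl(\frac dT\Bigr)^{1/3}\Bigr\}.
\]
Since $H\geq3$ and $S\geq2H$, we have $L,M\geq1$.

\proofparagraph{States and transitions.}
Each layer $1,\dots,H-1$ has $M$ \emph{regular} states and one \emph{penalty} state.
This uses $2+(M+1)(H-1)\leq S$ states, and any others are unreachable.
Every pair at $s_0$, and every pair $(i,i)$ at a regular state, leads to a uniformly random regular state of the next layer.
All other transitions lead to the next penalty state.
The only exception to these rules is that layer $H-1$ always leads to $s_H$.
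Thus $q^\pi(s)\leq1/M$ at every regular state, with equality if $\pi$ selects only pairs $(i,i)$.

\proofparagraph{Random preferences.}
Call the regular states of layers $1,\dots,L$ \emph{test states} and those of layers $L+1,\dots,2L$ \emph{reward states}.
Let $v=(s,i)$ range over the $d$ combinations of a test state and an arm, and draw independent Bernoulli variables $\theta_v$ with mean $p=1/K$.
Use the preferences~\eqref{eq:utility} with $u(s,i)=\epsilon\theta_{s,i}$ at test states, $u(s,i)=\frac12\ind{i=1}$ at reward states, and $u=0$ elsewhere.
From now on, $\E$ also averages over $\theta$.
It suffices to bound this average regret, since some value of $\theta$ attains at least the average.

With $\bar u(s)=p\sum_iu(s,i)$, we have $c_t(s,i)=\frac12-u(s,i)+\bar u(s)$.
By~\eqref{eq:marginals}, $V_t^\pi=H/2-\sum_sG^\pi(s)$, where the \emph{gain} of $\pi$ at $s$ is
\begin{equation}\label{eq:gain}
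G^\pi(s)=\sum_ix^\pi(s,i)\bigl(u(s,i)-\bar u(s)\bigr)
=\sum_iu(s,i)\bigl(x^\pi(s,i)-p\,q^\pi(s)\bigr).
\end{equation}
Let $\pi^\theta$ select at each state a pair $(i,i)$ with $i\in\argmax_ju(s,j)$.
The regret is at least the total gain of $\pi^\theta$ over the $T$ episodes minus that of the learner, and only test and reward states contribute.

\proofparagraph{Gains at the reward states.}
A \emph{probe} is a comparison of two distinct arms at a test state.
Let $n$ be the expected total number of probes.
A probe is followed only by penalty states until the episode ends, so an episode contains at most one.
Hence $n=\E\sum_tr_t$, where $r_t$ is the probability that an episode under $\pi_t$ contains a probe.
In each of the $L$ layers of reward states, $\pi^\theta$ gains $(1-p)/2\geq1/4$, and $\pi_t$ gains at most $1-r_t$ times this amount.
The expected difference of the total gains at these states is therefore at least $Ln/4$.

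\proofparagraph{Gain of the comparator at the test states.}
Since $\pi^\theta$ visits each of the $LM$ test states with probability $1/M$, its expected total gain there is
\[
\epsilon LT\;\E\Bigl[\max_i\theta_{s,i}-p\sum_i\theta_{s,i}\Bigr]
=\epsilon LT\bigl(1-(1-p)^K-p\bigr)\geq\frac{\epsilon LT}4,
\]
where the factor in parentheses equals $1/4$ for $K=2$ and is at least $1-1/\mathrm e-1/3>1/4$ for $K\geq3$.

\proofparagraph{Gain of the learner at the test states.}
For $v=(s,i)$, let $Y_v=\sum_t(x^{\pi_t}(s,i)-p\,q^{\pi_t}(s))$, and let $N_v$ count the probes at $s$ that involve arm $i$.
Then $Y_v\in[-pT/M,(1-p)T/M]$ and $\sum_v\E[N_v]=2n$.
By~\eqref{eq:gain}, the learner's total gain at the test states is $\epsilon\sum_v\theta_vY_v$.
This equals $\epsilon\sum_v(\theta_v-p)Y_v$, because $\sum_iY_{s,i}=0$ for every $s$.

Fix $v$.
For $b\in\{0,1\}$, let $\PP_b$ be the joint law, given $\theta_v=b$, of the other bits, the learner's random seed, and the whole interaction.
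By independence, the other bits and the seed have the same law for both values of $b$.
Given these and the past, each step of the interaction also has the same law, except for the outcomes of the probes counted by $N_v$.
For such an outcome, the two Bernoulli means lie in $[1/4,3/4]$ and differ by $\epsilon$.
The chain rule thus gives $\mathrm D(\PP_0,\PP_1)\leq8\epsilon^2\E_0[N_v]$, and
\[
\E[(\theta_v-p)Y_v]=p(1-p)\bigl(\E_1[Y_v]-\E_0[Y_v]\bigr)
\leq p(1-p)\frac{2\epsilon T}M\sqrt{\E_0[N_v]}
\leq\frac{2\epsilon LT}d\sqrt{\E[N_v]},
\]
where the first inequality follows from~\eqref{eq:pinsker}, and the second from $(1-p)\E_0[N_v]\leq\E[N_v]$ and $p/M=L/d$.
By the Cauchy--Schwarz inequality, $\sum_v\sqrt{\E[N_v]}\leq\sqrt{2nd}$.
The learner's expected total gain at the test states is therefore at most
\[
2\epsilon^2LT\sqrt{\frac{2n}d}
\leq\frac{Ln}4+\frac{8\epsilon^4LT^2}d
\leq\frac{Ln}4+\frac{\epsilon LT}8,
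\]
where we used $2\sqrt{ab}\leq a+b$ and then $\epsilon^3\leq d/(64T)$.

\proofparagraph{Combining the bounds.}
The last three steps give
\[
\E[\Reg_T]\geq\frac{Ln}4+\frac{\epsilon LT}4-\Bigl(\frac{Ln}4+\frac{\epsilon LT}8\Bigr)
=\frac L{32}\min\{T,d^{1/3}T^{2/3}\}.
\]
Finally, $H\leq2L+2\leq4L$ and $3M\geq M+2>(S-2)/(H-1)\geq S/H$, so that $d\geq SK/12$.
Since $32\cdot4\cdot12^{1/3}<300$, the theorem follows.
\end{proof}

\end{document}
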